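\documentclass[twoside,twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\soft}{soft}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Maximum Likelihood Inference in Ordinal
Markov Random Fields, with a Note on Comparison Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal ratings of several items can be modeled jointly by a consecutive ratio
Markov random field, at the price of an intractable normalizer. Chen,
Chakraborty and Bhadra fit this model by a proximal gradient method with a
biased importance sampling gradient, and establish mean square convergence of
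the iterates by appeal to an earlier general theorem. The standard routes to
such a result pass through either martingale convergence or strong convexity.
We give a self-contained proof, shorter than a page, that uses neither. It
bounds the error by a weighted average of past step-sizes and biases and
applies bounded convergence. Two hypotheses of the original statement turn out
to be unnecessary. The same bound shows that the Monte Carlo sample size may
grow arbitrarily slowly. We also derive their Plackett--Luce type formula for
tied rankings from a single linear equation.
\end{abstract}

\section{\uppercase{Introduction}}

Ratings on an ordered scale arise whenever viewers score movies or annotators
score the responses of a language model. Scores given by one person are
typically dependent, and the consecutive ratio Markov random field (CR--MRF) of
\citet{suggala2017} describes this dependence directly. \citet{chen2026} extend
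the model to covariates, relate it to comparison models, and fit it by
$\ell_1$-penalized maximum likelihood. Since the normalizer is intractable,
each step of their algorithm uses a ratio of two importance sampling averages.
Their Theorem~1 states that the iterates converge in mean square to the
penalized estimator.

Three features make this statement nontrivial: (a) the penalty is not smooth,
(b) the maximizer is assumed to be unique, but no curvature bound is given, and
(c) the ratio is biased, and the bias is controlled only through a series that
depends on the random iterates. This article handles each feature in a few
lines. We prove the theorem in full from Jensen's inequality, the extreme value
theorem and dominated convergence.

\subsection{Related Works}

\citet{chen2026} deduce their theorem from \citet[Theorem~17]{chen2024}, whose
hypotheses include a Lipschitz gradient and a matching cap on the step-sizes.
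In the wider literature, results of this kind are usually proved in one of two
ways.

The first is to establish almost sure convergence. One shows that the distance
to the solution has a limit, typically by the almost-supermartingale theorem of
\citet{robbins1971}, and then identifies the limit along a subsequence.
\citet{ram2009} treat biased subgradients in this way, and
\citet{madariaga2026} gives a recent analysis of unbiased proximal gradients.
The work closest to our setting is \citet{atchade2017}, who allow biased Monte
Carlo gradients and apply their results to discrete graphical models. They
combine a Lipschitz gradient and a deterministic Robbins--Siegmund lemma with
the convergence of three error series, which they verify through a martingale
decomposition.

The second, and shorter, way is a linear recursion for the mean square error
\citep{chung1954,nemirovski2009}. Its proximal version \citep{rosasco2014} is
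the argument closest to ours. It assumes strong convexity and unbiased
gradients, and uses the fixed point equation of the solution, nonexpansiveness
of the proximal map and the Baillon--Haddad theorem.

We borrow the linear recursion from this second line of work. Our one-step
inequality is of the kind used by \citet{duchi2009}, and asking for a drift
only outside a small neighborhood of the solution is an old device of
stochastic approximation \citep[see][]{dvoretzky1956}. We claim no novelty for
these ingredients, only for the short argument assembled from them.

\subsection{Our Contributions}
\begin{enumerate}
\item We give an elementary proof of Theorem~1 of \citet{chen2026}, stated in
Section~\ref{sec:mle}. It needs no martingale convergence, no curvature or
Lipschitz bound, no optimality condition for the maximizer and no estimate of
the Monte Carlo variance. The bias series need only be finite almost surely.
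\item From the same bound, we show that the two summability conditions may be
replaced by step-sizes tending to zero and sample sizes tending to infinity.
\item In Section~\ref{sec:conn} we also shorten the proof of their Theorem~2,
on the ranking induced by a discretized exponential race.
\end{enumerate}

\section{\uppercase{Background on the CR--MRF Model}}\label{sec:background}

\subsection{The Penalized Likelihood}
Let $y\in\{0,\ldots,M\}^p$ hold the ratings of $p$ items, and put
$d=pM+\binom p2$. Let $\phi(y)\in[0,1]^d$ collect the node statistics
$\mathbf 1(y_j\le m-1)$, $1\le m\le M$, and the edge statistics
$\phi_{jk}(y)=(M-y_j)(M-y_k)/M^2$, $j<k$. The CR--MRF with parameter
$\eta=\operatorname{vec}(\Theta)\in\mathbb R^d$ is
\[
p_\eta(y)=\frac{e^{\eta^\top\phi(y)}}{Z(\eta)},\qquad
Z(\eta)=\sum_y e^{\eta^\top\phi(y)}.
\]
Write $\theta_{jk}$ for the edge coordinates of $\eta$, and
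$\mu(\eta)=\nabla\log Z(\eta)=\sum_y p_\eta(y)\phi(y)$. Given fixed data
$y_1,\ldots,y_n$ with $\bar\phi=n^{-1}\sum_i\phi(y_i)$, the penalized
log-likelihood is the continuous function
\begin{equation}\label{eq:L}
L(\eta)=n\bar\phi^\top\eta-n\log Z(\eta)-g(\eta),
\end{equation}
where $g(\eta)=\lambda\sum_{j<k}|\theta_{jk}|$ and $\lambda\ge0$.

\subsection{The Importance Sampling Updates}
Draw $V_1,\ldots,V_N$ independently from the independence model, which has the
node parameters of $\eta$ and no edges. With weights
$\omega(v)=\exp\{\sum_{j<k}\theta_{jk}\phi_{jk}(v)\}$, the ratio estimator of
$\mu(\eta)$ is
\begin{equation}\label{eq:T}
T_N(\eta)=\frac{\sum_{l=1}^N\omega(V_l)\phi(V_l)}{\sum_{l=1}^N\omega(V'_l)},
\end{equation}
where $(V_l')$ is either the same sample or an independent copy of it. If
$\eta$ lies in a compact set $K$, the ratio of any two weights is at most
$H=\max_{\eta\in K}\exp(\sum_{j<k}|\theta_{jk}|)\ge1$. Hence
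\begin{equation}\label{eq:bounded}
T_N(\eta),\ \mu(\eta),\ \bar\phi\ \in\ [0,H]^d .
\end{equation}

Let $\soft_\tau(w)=\operatorname{sign}(w)\max(|w|-\tau,0)$. Given deterministic
step-sizes $\gamma_t>0$, let $\mathcal S_t$ apply $\soft_{\lambda\gamma_t}$ to
each edge coordinate and leave the node coordinates unchanged. For
$t=0,1,\ldots$, the algorithm computes $T_t=T_{N_t}(\eta_t)$ from fresh draws
and sets
\begin{equation}\label{eq:update}
\eta_{t+1}=\Pi\,\mathcal S_t\big(\eta_t+\gamma_t n(\bar\phi-T_t)\big).
\end{equation}
Taking $\Pi$ to be the identity gives the update displayed by
\citet{chen2026}. When $K$ is convex we also allow $\Pi$ to be the Euclidean
projection onto $K$. Writing $\mathcal F_t$ for the history before the draws of
step $t$, the bias at that step is
\[
b_t=\E[T_t\mid\mathcal F_t]-\mu(\eta_t).
\]

\section{\uppercase{Convergence of ML Inference}}\label{sec:mle}

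\subsection{Mean Square Convergence}
Our main result follows; it is proved in Supplementary
Section~\ref{sec:proof-main}. All norms are Euclidean.

\begin{theorem}\label{thm:main}
Let $K$ be a compact set containing the iterates \eqref{eq:update}, and suppose
$L$ has a unique maximizer $\eta^\star$ over $K$. If $\sum_t\gamma_t=\infty$,
$\sum_t\gamma_t^2<\infty$, and $\sum_t\gamma_t\norm{b_t}<\infty$ almost surely,
then
\[
\E\norm{\eta_t-\eta^\star}^2\to0 .
\]
\end{theorem}

This contains Theorem~1 of \citet{chen2026}. (If $\eta^\star$ is the unique
maximizer over $\mathbb R^d$ and $\Pi$ is the identity, adjoin $\eta^\star$ to
$K$.) Their further hypotheses, a lower bound on $Z$ and a cap on $\gamma_t$ in
terms of a Lipschitz constant, are not used.

The proof rests on one estimate. For each $\varepsilon>0$ there are a constant
$C_\varepsilon$ and deterministic weights $w_{s,t}\ge0$, with
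$\sum_{s<t}w_{s,t}\le1$, such that
\begin{multline}\label{eq:key}
\E\norm{\eta_t-\eta^\star}^2\le\varepsilon+o(1)\\
+C_\varepsilon\,\E\sum_{s<t}w_{s,t}\big(\gamma_s+\norm{b_s}\big).
\end{multline}
The weighted sum tends to zero on almost every path. As an average of bounded
terms it is also bounded, so its expectation tends to zero. The same is true
if the terms merely tend to zero, which gives the next result.

\begin{corollary}\label{cor:slow}
Theorem~\ref{thm:main} remains true if its three conditions on $\gamma_t$ and
$b_t$ are replaced by $\sum_t\gamma_t=\infty$, $\gamma_t\to0$ and
$N_t\to\infty$.
\end{corollary}

Thus no growth rate is required of $N_t$. For unbiased gradients of a strongly
convex function, it is classical that square summability can be dropped
\citep{polyak1987}.

\begin{remark}[Compactness]\label{rem:compact}
We allow a projection because compactness has to be enforced. With positive
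probability all draws before time $t$ equal $(M,\ldots,M)$, and with positive
probability they all equal $(0,\ldots,0)$. Without a projection, the node
coordinates of $\eta_t$ on these two events differ by
$n\sum_{s<t}\gamma_s\to\infty$, so no fixed compact set contains almost every
path. For the unprojected algorithm, our proof still gives
$\E[I_t\norm{\eta_t-\eta^\star}^2]\to0$, where $I_t$ is the indicator that
$\eta_0,\ldots,\eta_t\in K$; see Section~\ref{sec:proof-remark}.
\end{remark}

\subsection{Comparison with Existing Arguments}
Adapting the recursion of \citet{rosasco2014} to Theorem~\ref{thm:main} would
take three pieces of work, one for each feature listed in the Introduction.

For (a), one characterizes $\eta^\star$ as a fixed point of the proximal
gradient map and uses nonexpansiveness. We instead expand a square in one real
variable. For (b), one proves that the exponential family is minimal and bounds
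the Hessian of $\log Z$ from below. We instead give up an additive
$\varepsilon$, after which uniqueness and continuity suffice. For (c), the usual
recursion asks for $\sum_t\gamma_t\E\norm{b_t}<\infty$. An almost surely finite
series need not have finite mean, so one adds a stopping argument or returns to
the Robbins--Siegmund theorem. We instead solve the recursion first and pass to
the limit inside the expectation in \eqref{eq:key}.

These savings concern the statement of Theorem~\ref{thm:main}. The longer
arguments also yield almost sure convergence or explicit rates, which that
theorem does not assert and we do not prove.

\section{\uppercase{Connection with List-Wise Comparison Models}}\label{sec:conn}

Rounding down independent exponential arrival times with rates $\alpha_j>0$
gives independent scores with $\P(Y_j=m)=(1-q_j)q_j^m$ for $m\ge0$, where
$q_j=e^{-\alpha_j}$. Grouping the items by score, smallest first, yields a weak
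ranking, that is, an ordered partition into nonempty tied groups. Put
$a_j=(1-q_j)/q_j$ and $a_S=\prod_{j\in S}a_j$. The following is Theorem~2 of
\citet{chen2026}.

\begin{theorem}\label{thm:race}
The weak ranking $(S_1,\ldots,S_k)$ has probability
\[
\prod_{r=1}^k\frac{a_{S_r}}{\sum_{\varnothing\ne B\subseteq A_r}a_B},
\qquad A_r=S_r\cup\cdots\cup S_k .
\]
Equivalently, given the groups already ranked and the remaining set $A$, a
nonempty $S\subseteq A$ comes next with probability
$a_S/\sum_{\varnothing\ne B\subseteq A}a_B$.
\end{theorem}

This model is due to \citet{baker2021} and, independently,
\citet{henderson2022}. The latter obtains an equivalent formula and interprets
each factor as a round of Bernoulli trials conditioned on at least one success.
Both he and \citet{chen2026} derive the formula by summing over the values of
the scores. In Supplementary Section~\ref{sec:proof-race} we turn Henderson's
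interpretation into a proof by standard first-step analysis. One equation gives
both the stage probability and the recursion, and no series is summed.

\section{\uppercase{Conclusions}}

Mean square convergence of the CR--MRF algorithm follows from three facts: the
log-likelihood lies below its tangents, the maximizer over a compact set is
unique, and the gradient estimate is bounded. The convergence proof uses
nothing about the ordinal statistics except that they lie in $[0,1]$, so it
applies to other pairwise models with finite support. Models with unbounded
statistics, such as the Poisson graphical model, are not covered and would need
a substitute for \eqref{eq:bounded}.

\section{\uppercase{Supplementary Material}}
Complete proofs follow the references. They do not rely on any of the cited
works.

\clearpage
\onecolumn
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
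\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{\uppercase{Supplementary Material}}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Put $D_t=\norm{\eta_t-\eta^\star}^2$ and $e_t=\gamma_t+\norm{b_t}$, and let $R$
be the diameter of $K$.

\medskip\noindent
{\bf a) One step.} Let $w,z\in\mathbb R$ and $\tau\ge0$. Since
$\soft_\tau(w)^2\le(|w|-\tau)^2$ and $|\soft_\tau(w)-w|\le\tau$,
\[
\{\soft_\tau(w)-z\}^2\le(|w|-\tau)^2-2zw+2\tau|z|+z^2
=(w-z)^2+2\tau(|z|-|w|)+\tau^2 .
\]
For $w=x+h$ we have $|w|\ge|x|-|h|$, so the right side is at most
\[
(x-z)^2+2h(x-z)+2\tau(|z|-|x|)+(|h|+\tau)^2 .
\]
Let $x$, $z$ and $h$ run over the coordinates of $\eta_t$, $\eta^\star$ and
$\gamma_tn(\bar\phi-T_t)$, with $\tau=\lambda\gamma_t$ on edges and $\tau=0$ on
nodes, and sum. By \eqref{eq:bounded}, $|h|\le nH\gamma_t$, and $\Pi$ does not
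increase the distance to $\eta^\star\in K$. Thus
\[
D_{t+1}\le D_t+2\gamma_t\big\{n(\bar\phi-T_t)^\top(\eta_t-\eta^\star)
+g(\eta^\star)-g(\eta_t)\big\}+d(nH+\lambda)^2\gamma_t^2 .
\]
Conditioning on $\mathcal F_t$ replaces $T_t$ by $\mu(\eta_t)+b_t$. By Jensen's
inequality,
\[
\mu(\eta_t)^\top(\eta^\star-\eta_t)
\le\log\sum_yp_{\eta_t}(y)\,e^{(\eta^\star-\eta_t)^\top\phi(y)}
=\log Z(\eta^\star)-\log Z(\eta_t).
\]
So, by \eqref{eq:L}, the term in braces has conditional mean at most
$L(\eta_t)-L(\eta^\star)+nR\norm{b_t}$. With $C=2nR+d(nH+\lambda)^2$,
\begin{equation}\label{eq:onestep}
\E[D_{t+1}\mid\mathcal F_t]\le
D_t-2\gamma_t\{L(\eta^\star)-L(\eta_t)\}+C\gamma_te_t .
\end{equation}

\medskip\noindent
{\bf b) A linear recursion.} Fix $\varepsilon>0$. For all small enough
$\kappa>0$,
\begin{equation}\label{eq:growth}
2\{L(\eta^\star)-L(\eta)\}\ge\kappa\big(\norm{\eta-\eta^\star}^2-\varepsilon\big)
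\qquad\text{for all }\eta\in K .
\end{equation}
Indeed, on the compact set $\{\eta\in K:\norm{\eta-\eta^\star}^2\ge\varepsilon\}$
the left side is continuous and positive, hence bounded away from zero, while
the right side is at most $\kappa R^2$. On the rest of $K$ the left side is
nonnegative and the right side is negative. Choose such a $\kappa$ with
$\kappa\sup_t\gamma_t\le1$. Substituting \eqref{eq:growth} into
\eqref{eq:onestep} and taking expectations,
\begin{equation}\label{eq:recursion}
\E D_{t+1}-\varepsilon\le(1-\kappa\gamma_t)(\E D_t-\varepsilon)+C\gamma_t\,\E e_t .
\end{equation}

\medskip\noindent
{\bf c) Averaging.} Let $\pi_{s,t}=\prod_{r=s}^{t-1}(1-\kappa\gamma_r)\in[0,1]$,
with $\pi_{t,t}=1$. Since $\sum_r\gamma_r=\infty$, we have $\pi_{s,t}\to0$ as
$t\to\infty$ for each $s$. Iterating \eqref{eq:recursion} gives
\begin{equation}\label{eq:average}
\E D_t\le\varepsilon+R^2\pi_{0,t}+\frac C\kappa\,\E\bar e_t,\qquad
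\bar e_t=\sum_{s<t}w_{s,t}e_s,\qquad
w_{s,t}=\kappa\gamma_s\pi_{s+1,t}=\pi_{s+1,t}-\pi_{s,t}.
\end{equation}
The weights telescope to $1-\pi_{0,t}\le1$, so \eqref{eq:bounded} gives
$0\le\bar e_t\le\sup_s\gamma_s+H\sqrt d$. Each term $w_{s,t}e_s$ tends to zero
as $t\to\infty$ and is at most $\kappa\gamma_se_s$, which by hypothesis is
almost surely summable in $s$. Hence $\bar e_t\to0$ almost surely, by dominated
convergence for series, and $\E\bar e_t\to0$ by bounded convergence. Therefore
$\limsup_t\E D_t\le\varepsilon$, and $\varepsilon$ was arbitrary. \qed

\subsection{Proof of Corollary~\ref{cor:slow}}
Fix $\eta\in K$ and rescale $\omega$ to take values in $[1,H]$, which does not
change \eqref{eq:T}. The vectors
$\xi_l=\omega(V_l)\phi(V_l)-\omega(V_l')\mu(\eta)$ are independent and lie in
$[-H,H]^d$. They have mean zero because $p_\eta$ is proportional to $\omega$
times the law of $V_l$. Since $T_N(\eta)-\mu(\eta)=\sum_l\xi_l/\sum_l\omega(V_l')$
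and the denominator is at least $N$,
\[
\norm{\E T_N(\eta)-\mu(\eta)}^2\le
N^{-2}\,\E\Big\Vert\sum_{l=1}^N\xi_l\Big\Vert^2\le\frac{dH^2}{N}.
\]
Thus $e_t\le\gamma_t+H\sqrt{d/N_t}\to0$. The derivation of \eqref{eq:average}
used the step-sizes only through $\sup_t\gamma_t<\infty$, so that bound still
holds. For $m<t$, telescoping the first $m$ weights gives
$\bar e_t\le\pi_{m,t}\sup_se_s+\sup_{s\ge m}e_s$. Letting $t\to\infty$ and then
$m\to\infty$ shows that $\bar e_t\to0$, and bounded convergence finishes the
proof as before. \qed

\subsection{Proof of the Last Claim in Remark~\ref{rem:compact}}\label{sec:proof-remark}
Let $\Pi$ be the identity, and keep all hypotheses of Theorem~\ref{thm:main}
except that the iterates stay in $K$. The derivation of \eqref{eq:onestep} needs
only $\eta_t\in K$, so it is valid on the $\mathcal F_t$-measurable event
$\{I_t=1\}$. Multiplying by $I_t$ and using \eqref{eq:growth} and
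$I_{t+1}\le I_t\le1$,
\[
\E[I_{t+1}D_{t+1}]\le(1-\kappa\gamma_t)\E[I_tD_t]+\kappa\gamma_t\varepsilon
+C\gamma_t\E[I_te_t].
\]
This is \eqref{eq:recursion} with $I_tD_t$ and $I_te_t$ in place of $D_t$ and
$e_t$, and part c) applies to these variables unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:race}}\label{sec:proof-race}
For an ordered partition $(S_1,\ldots,S_k)$ of a set $A$, let
$f(S_1,\ldots,S_k)$ be the probability that $(Y_j)_{j\in A}$ induces it, with
$f=1$ for the empty partition. Let $G=\{j\in A:Y_j=0\}$, so that
$\P(G=S)=a_S\prod_{j\in A}q_j$. Since $\P(Y_j=m+1\mid Y_j>0)=\P(Y_j=m)$, the
scores $Y_j-1$, $j\in A\setminus G$, are conditionally independent given $G$ and
have their original laws. The ranking $(S_1,\ldots,S_k)$ requires
$G=\varnothing$ or $G=S_1$, and therefore
\[
f(S_1,\ldots,S_k)=\P(G=\varnothing)\,f(S_1,\ldots,S_k)
+\P(G=S_1)\,f(S_2,\ldots,S_k).
\]
Solving this equation,
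\[
f(S_1,\ldots,S_k)=\frac{\P(G=S_1)}{\P(G\ne\varnothing)}\,f(S_2,\ldots,S_k)
=\frac{a_{S_1}}{\sum_{\varnothing\ne B\subseteq A}a_B}\,f(S_2,\ldots,S_k),
\]
and the product formula follows by induction. As $f$ sums to one over the
ordered partitions of any set, the first $r$ factors give the probability that
the ranking begins with $S_1,\ldots,S_r$. The ratio of two consecutive such
products is the stated conditional probability. \qed

\end{document}
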